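\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\DD}{\mathbb D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\tL}{\tilde{\mathcal L}}
\newcommand{\tS}{\tilde S}
\newcommand{\hS}{\widehat S}
\newcommand{\im}{\operatorname{im}}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A sharp coercivity criterion for the convex dual variational principle of optimal control with superlinear running cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The convex dual functionals of Acharya and Ginster are studied for general $C^1$ dynamics and nonnegative $C^1$ costs, the running cost being superlinear in the control. It is shown that such a functional, unless it is identically $+\infty$, is weakly coercive if and only if a convexified state equation has a solution on the whole time interval. In particular, a minimizer exists as soon as one bounded control prevents blow-up. If the auxiliary potential grows fast enough, the functional is unbounded below in all other cases. For the Quadratic-Quadratic Regulator with positive definite control cost, this replaces the known small-data theorem by a necessary and sufficient condition.

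Two complements are proved for the homogeneous dual initial condition. For the same regulator, the dual minimizer reproduces any nondegenerate extremal when the base state is close enough to it. For the Linear-Quadratic Regulator, the singular control costs that admit dual minimizers for all data are determined.
\end{abstract}

\section{Introduction}

The necessary conditions of optimal control couple a state that evolves forward in time to a co-state that evolves backward. Acharya and Ginster \cite{AG} associate with this nonlinear boundary value problem a family of convex functionals of dual variables, one for each choice of an auxiliary potential. Their Euler--Lagrange equations formally reproduce the necessary conditions. The main theorem of that paper, \cite[Prop.~5.2]{AG}, establishes coercivity, and hence existence of minimizers, for the Quadratic-Quadratic Regulator (QQR) with a quadratic potential centered at zero. It assumes that the control cost matrix is invertible, that a certain map built from a matrix exponential is invertible, and, unless the dynamics are linear, that the initial state and the forcing are small. An example in \cite{AG} shows that coercivity can fail for large data. For general dynamics the question is left open.

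Our main result, Proposition~\ref{prop:main}, determines exactly when coercivity holds. It applies to $C^1$ dynamics of arbitrary growth, to nonnegative continuous potentials, and to nonnegative $C^1$ costs with a running cost that is superlinear in the control; see (H1) and (H2) below. We exclude the trivial case of a functional that is identically $+\infty$, which cannot occur for the homogeneous dual initial condition. The functional is then weakly coercive in $W^{1,1}\times W^{1,1}\times L^1$ \emph{if and only if the state equation has a subsolution}, that is, a solution of its convexification, on the whole time interval. Every trajectory with a bounded control is a subsolution. The criterion involves neither the costs nor the potential, and the control problem need not have an optimal solution. If the potential satisfies the growth condition (H3), as the quadratic one does for the QQR, the criterion is also necessary for the existence of a minimizer and even for boundedness from below.

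The duality scheme belongs to the circle of ideas initiated by Brenier \cite{Brenier}. Dual optimizers have been constructed for several PDE, among them models of elasticity \cite{SGA} and Chern--Simons theory \cite{AGS}. For evolution equations, large-data existence has been obtained from algebraic conditions on the nonlinearity. One is Vorotnikov's trace condition, used in \cite[Thm.~4.3]{V1} and \cite[Thm.~2.11]{VA}. Another is that the operator acting on the nonlinear term annihilates the identity matrix, as in \cite[Thm.~4.6]{V1} and \cite[Thm.~4.1]{V2}. These are sufficient conditions, and they concern PDE, which we do not treat. That attainment in a convex problem is tied to strict feasibility of its dual is classical, see \cite{Rock}, and so is the study of coercivity through recession directions \cite{BBGT}. Here those principles lead to a condition on the entire state, co-state and control system. The new point is that this condition reduces to plain feasibility of the convexified state equation alone.

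The paper is arranged as follows. Sec.~\ref{sec:setup} defines the dual functional, and Sec.~\ref{sec:sub} proves an alternative for the state equation. The main result is in Sec.~\ref{sec:coer}. It is specialized to the QQR in Sec.~\ref{sec:QQR}, where we also find the exact threshold in the example of \cite{AG} and show that a dual minimizer need not yield a solution of the necessary conditions. Sec.~\ref{sec:rec} gives conditions under which it does. Sec.~\ref{sec:LQR} answers the question raised in \cite[Sec.~6]{AG} about existence for the Linear-Quadratic Regulator with a singular control cost.

Regarding notation, function spaces and unlabeled integrals are taken over $(0,T)$. Subscripts $x,u$ on $f$ and $r$ denote partial derivatives. The letter $c$ stands for a positive constant that may change from line to line.

\section{The necessary conditions and their dual functional}\label{sec:setup}

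Consider the minimization of $\int r(x,u,t)\,dt+g(x(T))$ over states $x(t)\in\R^n$ and controls $u(t)\in\R^m$ with $\dot x=f(x,u,t)$ and $x(0)=x^0$. The necessary conditions are
\begin{equation}\label{eq:pmp}
\dot x=f,\qquad \dot p=r_x-f_x^Tp,\qquad f_u^Tp=r_u,\qquad x(0)=x^0,\qquad p(T)=-\nabla g(x(T)).
\end{equation}
A solution $U=(x,u,p)$ with $x,p\in W^{1,1}$ and $u\in L^\infty$ is called an \emph{extremal}. Let $\cH(U,t)$ be the auxiliary potential; its dependence on $t$ accommodates base states. We always assume (H1), and we say so when (H2) or (H3) is used.
\begin{itemize}
\item[(H1)] The functions $f,r$ are measurable in $t$ and $C^1$ in $(x,u)$, and $g$ is $C^1$. The potential $\cH\ge0$ is measurable in $t$ and continuous in $U$. For each $\rho>0$ there are $c_\rho>0$ and $\omega_\rho\in L^1$ such that
\[
|f|+|f_x|+|r_x|+\cH\le\omega_\rho(t),\qquad |r|+|f_u|+|r_u|\le c_\rho\qquad\text{for }|U|\le\rho.
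\]
\item[(H2)] We have $g\ge0$ and $r(x,u,t)\ge\Theta(|u|)$, where $\Theta\ge0$ is continuous and $\Theta(s)/s\to\infty$ as $s\to\infty$.
\item[(H3)] There are $c_\cH>0$ and $0\le\omega_\cH\in L^1$ with $|U|^2+|f_x(x,u,t)|\le c_\cH\cH(U,t)+\omega_\cH(t)$.
\end{itemize}

The dual variables are $D=(\gamma,\lambda,\mu)\in\DD:=W^{1,1}\times W^{1,1}\times L^1$, with values in $\R^n\times\R^n\times\R^m$. Given $\lambda^0\in\R^n$, put $\cA:=\{D\in\DD:\lambda(0)=\lambda^0\}$. For $U\in L^\infty$ and $\xi\in\R^n$ define
\begin{align*}
\ell_D(U,t)&:=-x\cdot\dot\gamma-\gamma\cdot f-p\cdot(\dot\lambda-f_x\lambda-f_u\mu)-r_x\cdot\lambda-r_u\cdot\mu,\\
\Lambda[U,\xi;D]&:=\int\ell_D(U,t)\,dt-\gamma(0)\cdot x^0+\gamma(T)\cdot\xi-\lambda(T)\cdot\nabla g(\xi).
\end{align*}
Testing \eqref{eq:pmp} with $D$ and integrating by parts gives
\begin{equation}\label{eq:weak}
\Lambda[U,x(T);D]=\lambda(0)\cdot p(0)\qquad\text{for every extremal }U.
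\end{equation}
The pre-dual and the convex dual functional are
\[
\hS_\cH[U,\xi;D]:=\Lambda[U,\xi;D]-\int\cH(U,t)\,dt,\qquad
\tS_\cH[D]:=\sup_{U\in L^\infty,\ \xi\in\R^n}\hS_\cH[U,\xi;D].
\]
For $g(x)=\frac12x\cdot Gx$ with $G$ symmetric, the supremum over $\xi$ just enforces $\gamma(T)=G\lambda(T)$, and we obtain the functional of \cite[Sec.~3]{AG}. Keeping $\xi$ as a variable allows general terminal costs.

By (H1), $\Lambda[U,\xi;\cdot\,]$ is a bounded linear functional on $\DD$. Hence $\tS_\cH:\DD\to(-\infty,+\infty]$ is convex and weakly lower semicontinuous. We call it \emph{proper} if it is finite somewhere on $\cA$. This holds if $\lambda^0=0$, since $\tS_\cH[0]\le0$. As in \cite{AG}, it is \emph{weakly coercive} if every sequence in $\cA$ on which it is bounded above has a weakly convergent subsequence.

We will use the following interchange rule. If $\psi(U,t)$ is measurable in $t$ and continuous in $U$, and $\sup_{|U|\le\rho}|\psi(U,\cdot)|\in L^1$ for all $\rho$, then
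\begin{equation}\label{eq:inter}
\sup_{U\in L^\infty}\int\psi(U(t),t)\,dt=\int\sup_U\psi(U,t)\,dt.
\end{equation}
Indeed, for a dense sequence of points $U_j$, the maximum $\max_{j\le k}\psi(U_j,t)$ is realized by a simple function of $t$, and monotone convergence applies. In particular, with $\tL_D(t):=\sup_U(\ell_D-\cH)(U,t)$,
\begin{equation}\label{eq:rep}
\tS_\cH[D]=\int\tL_D\,dt-\gamma(0)\cdot x^0+\sup_\xi\big(\gamma(T)\cdot\xi-\lambda(T)\cdot\nabla g(\xi)\big).
\end{equation}

\section{Subsolutions and blow-up certificates for the state equation}\label{sec:sub}

A function $x\in W^{1,1}$ is a \emph{subsolution} if $x(0)=x^0$ and
\begin{equation}\label{eq:sub}
x=\sum_j\theta_jy_j,\qquad \dot x=\sum_j\theta_jf(y_j,v_j,t)\qquad\text{a.e. in }(0,T)
\end{equation}
for finitely many functions $y_j,v_j\in L^\infty$ and constants $\theta_j>0$ with sum one. A single term gives an ordinary trajectory. In contrast to the usual relaxation of controls, the state is averaged as well.

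For $\eta\in W^{1,1}$ and $y,v\in L^\infty$ set
\[
E_\eta[y,v]:=\int\big(y\cdot\dot\eta+\eta\cdot f(y,v,t)\big)\,dt+\eta(0)\cdot x^0.
\]
We call $\eta$ a \emph{blow-up certificate} if $\eta\not\equiv0$, $\eta(T)=0$, and $E_\eta[y,v]\ge0$ for all $y,v\in L^\infty$. Such functions are of the kind used in the test function method for nonexistence \cite{MP}. Their relevance here comes from the identity
\begin{equation}\label{eq:LamE}
\Lambda[U,\xi;(\eta,0,0)]=-E_\eta[x,u]\qquad\text{if }\eta(T)=0.
\end{equation}

\begin{proposition}\label{prop:alt}
Under (H1), there is either a subsolution or a blow-up certificate, but not both.
\end{proposition}

\begin{proof}
Suppose both exist. By \eqref{eq:sub},
\[
\sum_j\theta_jE_\eta[y_j,v_j]=\int(x\cdot\dot\eta+\eta\cdot\dot x)\,dt+\eta(0)\cdot x^0=0.
\]
Every term is nonnegative, so $(y_1,v_1)$ minimizes $E_\eta$. Varying $y_1$ gives $\dot\eta+f_x(y_1,v_1,t)^T\eta=0$. The coefficient is integrable and $\eta(T)=0$, so $\eta\equiv0$, a contradiction.

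Now suppose there is no subsolution. Let $\mathcal R\subset L^1\times\R^n$ be the set of all residuals
\[
\Big(\dot x-\sum_j\theta_jf(y_j,v_j,\cdot),\ x(0)-x^0\Big),
\]
where $\theta_j,y_j,v_j$ are as above and $x:=\sum_j\theta_jy_j$ belongs to $W^{1,1}$. Then $\mathcal R$ is nonempty and $0\notin\mathcal R$. Merging two families shows that $\mathcal R$ is convex.

The set $\mathcal R$ is also open. Given a family and $(h,z^0)\in L^1\times\R^n$, consider
\[
\dot z=\sum_j\theta_j\big(f(y_j+z,v_j,t)-f(y_j,v_j,t)\big)+h,\qquad z(0)=z^0.
\]
For $|z|\le1$ the sum is Lipschitz in $z$ with an integrable constant, and it vanishes at $z=0$. By Gronwall's inequality a solution exists on $[0,T]$ if $\|h\|_{L^1}+|z^0|$ is small. Replacing each $y_j$ by $y_j+z$ shifts the residual by $(h,z^0)$.

The Hahn--Banach theorem now gives a nonzero $(\eta,\zeta)\in L^\infty\times\R^n$ that is nonpositive on $\mathcal R$. In particular,
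\begin{equation}\label{eq:sep}
\varphi(y):=\int\eta\cdot\dot y\,dt+\zeta\cdot y(0)\le\int\eta\cdot f(y,v,t)\,dt+\zeta\cdot x^0
\qquad\text{for }y\in W^{1,1},\ v\in L^\infty.
\end{equation}
Take $v=0$. If $|y|\le\rho$ and $y$ vanishes outside a relatively open set $O\subset[0,T]$, then
\[
\varphi(y)\le c+\|\eta\|_\infty\int_O\omega_\rho\,dt,
\]
with $c$ independent of $\rho$ and $O$. The case $O=[0,T]$ shows that $\varphi(y)=\int_{[0,T]}y\cdot d\nu$ for a finite vector measure $\nu$. The general case then gives $\rho|\nu|(O)\le c+\|\eta\|_\infty\int_O\omega_\rho\,dt$. Shrinking $O$ around a Lebesgue null set and then letting $\rho\to\infty$, we see that $\nu$ is absolutely continuous.

Write $d\nu=-\dot\eta_1\,dt$ with $\eta_1\in W^{1,1}$ and $\eta_1(T)=0$. Then $\varphi(y)=\int\eta_1\cdot\dot y\,dt+\eta_1(0)\cdot y(0)$. Since $\dot y$ and $y(0)$ are arbitrary, $\eta=\eta_1$ and $\zeta=\eta_1(0)$, so that $\eta\not\equiv0$. Inequality \eqref{eq:sep} now reads $E_\eta[y,v]\ge0$. It extends to all $y\in L^\infty$ by bounded a.e.\ approximation.
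\end{proof}

\section{Coercivity of the dual minimization problem}\label{sec:coer}

The first ingredient is a superlinear lower bound for the dual integrand. It takes the place of \cite[Prop.~5.1]{AG}.

\begin{proposition}\label{prop:lb}
Assume (H1) and (H2). For every $L>0$ there is $0\le w_L\in L^1$ such that, for all $D\in\DD$,
\[
\tL_D\ge L\big(|\dot\gamma|+|\dot\lambda|+|\mu|\big)-w_L\big(1+|\gamma|+|\lambda|\big)\qquad\text{a.e. in }(0,T).
\]
\end{proposition}

\begin{proof}
Fix $t$ and put $b:=1+|\gamma|+|\lambda|$. We interpret $z/|z|$ as $0$ if $z=0$. For $0\le s\le\rho$, the choice $U=(0,-s\mu/|\mu|,0)$ gives
\[
\tL_D\ge|\mu|\,\frac{d}{ds}r(0,-s\mu/|\mu|,t)-\omega_\rho b.
\]
Averaging over $s\in(0,\rho)$, we get
\begin{equation}\label{eq:lb1}
\tL_D\ge\frac{\Theta(\rho)-c_1}{\rho}|\mu|-\omega_\rho b.
\end{equation}
For $\sigma>0$, the choices $U=(-\sigma\dot\gamma/|\dot\gamma|,0,0)$ and $U=(0,0,-\sigma\dot\lambda/|\dot\lambda|)$ give
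\begin{equation}\label{eq:lb2}
\tL_D\ge\sigma|\dot\gamma|-c_\sigma|\mu|-\omega_\sigma b,\qquad
\tL_D\ge\sigma|\dot\lambda|-(1+\sigma)\big(c_\sigma|\mu|+\omega_\sigma b\big).
\end{equation}
Take $\sigma=3L$, and then $\rho$ so large that $(\Theta(\rho)-c_1)/\rho\ge3L+(2+\sigma)c_\sigma$. The mean of the three inequalities in \eqref{eq:lb1} and \eqref{eq:lb2} yields the claim.
\end{proof}

We can now state the main result.

\begin{proposition}\label{prop:main}
Assume (H1) and (H2), and let $\tS_\cH$ be proper. Then the following are equivalent:
\begin{itemize}
\item[(i)] the state equation has a subsolution on $[0,T]$;
\item[(ii)] there is no blow-up certificate;
\item[(iii)] $\tS_\cH$ is weakly coercive on $\cA$.
\end{itemize}
They imply
\begin{itemize}
\item[(iv)] $\tS_\cH$ has a minimizer in $\cA$;
\item[(v)] $\tS_\cH$ is bounded below on $\cA$.
\end{itemize}
If (H3) also holds, all five statements are equivalent.
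\end{proposition}

\begin{remark}
The co-state and control equations impose no condition, for the following reason. If $\tS_\cH$ does not grow in a direction $(\gamma,\lambda,\mu)$, then $f$ must be affine along $(\lambda,\mu)$, and the cost can grow at most linearly along $-(\lambda,\mu)$. Superlinearity forces $\mu=0$ and then $\lambda=0$. Only the multiplier $\gamma$ of the state equation remains.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Proposition~\ref{prop:alt} gives (i)$\Leftrightarrow$(ii). The direct method gives (iii)$\Rightarrow$(iv), and (iv)$\Rightarrow$(v) is clear. If $\eta$ is a certificate and $\tS_\cH[D]<\infty$, then \eqref{eq:LamE} gives $\tS_\cH[D+k(\eta,0,0)]\le\tS_\cH[D]$ for all $k\ge0$. Hence (iii)$\Rightarrow$(ii). Steps 1 and 2 below prove (ii)$\Rightarrow$(iii). Steps 3 and 4 prove (v)$\Rightarrow$(ii) under (H3).

\medskip\noindent\emph{Step 1: compactness after rescaling.}
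Let $D_k\in\cA$ satisfy $\tS_\cH[D_k]\le K$, and put $R_k:=1+\|\gamma_k\|_\infty+\|\lambda_k\|_\infty$. Taking $\xi=0$ in \eqref{eq:rep} gives $\int\tL_{D_k}\,dt\le cR_k$. Since $\tL_{D_k}\ge-w_1R_k$, we also have $\int_Y\tL_{D_k}\,dt\le cR_k$ for every measurable $Y\subset(0,T)$. By Proposition~\ref{prop:lb},
\[
\frac1{R_k}\int_Y\big(|\dot\gamma_k|+|\dot\lambda_k|+|\mu_k|\big)\,dt\le\frac cL+\frac1L\int_Yw_L\,dt,
\]
where $c$ is independent of $k$, $L$ and $Y$. Thus $(\dot\gamma_k,\dot\lambda_k,\mu_k)/R_k$ is bounded in $L^1$ and equi-integrable. By the Dunford--Pettis and Arzel\`a--Ascoli theorems, a subsequence of $D_k/R_k$ converges weakly in $\DD$ to some $D=(\gamma,\lambda,\mu)$, and the first two components converge uniformly.

We may assume that $R_k$ has a limit in $[1,\infty]$. If the limit is finite, then $D_k$ converges weakly and we are done. Otherwise $\lambda(0)=0$ and $\|\gamma\|_\infty+\|\lambda\|_\infty=1$. Dividing $\hS_\cH[U,\xi;D_k]\le K$ by $R_k$ and passing to the limit, we obtain
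\begin{equation}\label{eq:rec}
\Lambda[U,\xi;D]\le0\qquad\text{for all }U\in L^\infty,\ \xi\in\R^n.
\end{equation}

\medskip\noindent\emph{Step 2: the limit gives a certificate.}
Set
\[
h(t):=\sup_U\ell_D(U,t),\qquad h_T:=\sup_\xi\big(\gamma(T)\cdot\xi-\lambda(T)\cdot\nabla g(\xi)\big).
\]
By \eqref{eq:inter} and \eqref{eq:rec}, $\int h\,dt+h_T\le\gamma(0)\cdot x^0$. The choices $U=0$ and $\xi=0$ give lower bounds, so $h\in L^1$ and $h_T$ is finite. As $\ell_D$ is affine in $p$, for a.e.\ $t$ we must have
\begin{equation}\label{eq:aff}
\dot\lambda=f_x(x,u,t)\lambda+f_u(x,u,t)\mu\qquad\text{for all }(x,u)\in\R^{n+m}.
\end{equation}
Consequently $f(-s\lambda,-s\mu,t)=f(0,0,t)-s\dot\lambda$ for all $s\in\R$. Inserting $U=(-s\lambda,-s\mu,0)$ and $\xi=-s\lambda(T)$ gives
\begin{align*}
h(t)&\ge s\,\frac d{dt}(\gamma\cdot\lambda)-\gamma\cdot f(0,0,t)+\frac d{ds}r(-s\lambda,-s\mu,t),\\
h_T&\ge-s\,\gamma(T)\cdot\lambda(T)+\frac d{ds}g(-s\lambda(T)).
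\end{align*}
We integrate over $s\in(0,\rho)$ and use (H2):
\begin{align*}
\Theta(\rho|\mu|)+\frac{\rho^2}2\frac d{dt}(\gamma\cdot\lambda)&\le\rho\big(h+\gamma\cdot f(0,0,t)\big)+r(0,0,t),\\
-\frac{\rho^2}2\gamma(T)\cdot\lambda(T)&\le\rho h_T+g(0).
\end{align*}
Integrate the first inequality in $t$ and add the second. The terms in $\rho^2$ cancel because $\lambda(0)=0$, and so
\[
\int\Theta(\rho|\mu|)\,dt\le c(1+\rho)\qquad\text{for all }\rho>0.
\]
After division by $\rho$, Fatou's lemma and superlinearity give $\mu=0$ a.e. Then \eqref{eq:aff} yields $\dot\lambda=f_x(0,0,t)\lambda$, so $\lambda=0$. Finiteness of $h_T$ now forces $\gamma(T)=0$. Since $\|\gamma\|_\infty=1$, \eqref{eq:LamE} and \eqref{eq:rec} show that $\gamma$ is a blow-up certificate. This contradicts (ii).

\medskip\noindent\emph{Step 3: a cut-off.}
This step uses only (H1) and (H3). Let $D\in\cA$ have $\tS_\cH[D]<\infty$, so that $\tL_D\in L^1$. For $\tau\in(0,T)$ put $\vartheta(t):=\min\{t/\tau,1\}$ and $D^\tau:=(1-\vartheta^2)D$. Then $D^\tau\in\cA$, and $D^\tau$ vanishes on $[\tau,T]$. On $(0,\tau)$,
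\begin{align*}
\ell_{D^\tau}-\cH&=(1-\vartheta^2)(\ell_D-\cH)+\frac{2\vartheta}\tau(x\cdot\gamma+p\cdot\lambda)-\vartheta^2\cH\\
&\le|\tL_D|+c\,\vartheta|U|-\frac{\vartheta^2|U|^2}{c_\cH}+\frac{\omega_\cH}{c_\cH}
\ \le\ |\tL_D|+c+\frac{\omega_\cH}{c_\cH}.
\end{align*}
Hence there is a constant $K_\tau$ such that
\begin{equation}\label{eq:cut}
\hS_\cH[U,\xi;D^\tau]\le K_\tau-\int_\tau^T\cH(U,t)\,dt\qquad\text{for all }U,\xi.
\end{equation}

\medskip\noindent\emph{Step 4: a certificate excludes a lower bound.}
Assume (H3) and (v), and suppose $\eta$ is a certificate. Choose $\tau\in(0,T)$ with $\eta(\tau)\ne0$. The numbers $\tS_\cH[D^\tau+k(\eta,0,0)]$ are bounded below. By \eqref{eq:LamE} and \eqref{eq:cut}, there are $U_k=(x_k,u_k,p_k)\in L^\infty$ with
\begin{equation}\label{eq:almost}
kE_\eta[x_k,u_k]+\int_\tau^T\cH(U_k,t)\,dt\le c.
\end{equation}
Both terms on the left are nonnegative.

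Put $e(y,v,t):=y\cdot\dot\eta+\eta\cdot f(y,v,t)$ and $e_*(t):=\inf_{y,v}e(y,v,t)$. By \eqref{eq:inter} and $E_\eta\ge0$, we have $e_*\in L^1$ and $\int e_*\,dt+\eta(0)\cdot x^0\ge0$. Therefore
\[
0\le\int\big(e(x_k,u_k,t)-e_*(t)\big)\,dt\le E_\eta[x_k,u_k]\longrightarrow0.
\]
Pass to a subsequence along which $e(x_k(t),u_k(t),t)\to e_*(t)$ a.e. By \eqref{eq:almost} and Fatou's lemma, $\kappa(t):=\liminf_k\cH(U_k(t),t)$ is integrable on $(\tau,T)$.

For a.e.\ $t\in(\tau,T)$, (H3) shows that $U_k(t)$ has a limit point $(y,v,q)$ at which $\cH(\cdot,t)$ equals $\kappa(t)$. The pair $(y,v)$ minimizes $e(\cdot,\cdot,t)$, so $\dot\eta(t)=-f_x(y,v,t)^T\eta(t)$. Using (H3) again,
\[
|\dot\eta|\le(c_\cH\kappa+\omega_\cH)|\eta|\qquad\text{a.e. in }(\tau,T).
\]
Since $\eta(T)=0$, Gronwall's inequality gives $\eta(\tau)=0$, a contradiction.
\end{proof}

\begin{remark}
The set $\mathcal R$ in the proof of Proposition~\ref{prop:alt} is open and convex. Hence, under (H1) and (H2) and with $\lambda^0=0$, the initial states for which $\tS_\cH$ is weakly coercive form an open convex set. This set depends only on $f$ and $T$.
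\end{remark}

\section{The Quadratic-Quadratic Regulator (QQR)}\label{sec:QQR}

Let $B,G\in\R^{n\times n}$ and $C\in\R^{m\times m}$ be symmetric and positive semi-definite. Let $M\in\R^{n\times n}$, $N\in\R^{n\times m}$, $A\in L^1$, and let $F:\R^n\times\R^n\to\R^n$ be symmetric and bilinear. We write $F:\Sigma$ for the linear extension of $F:(x\otimes y):=F(x,y)$ to matrices. The QQR is given by
\[
f=A(t)+Mx+Nu+\tfrac12F(x,x),\qquad r=\tfrac12(x\cdot Bx+u\cdot Cu),\qquad g=\tfrac12x\cdot Gx.
\]
The potential is $Q:=\frac12(U-\bar U)\cdot a(U-\bar U)$. Here $\bar U\in L^2$ is any base state, and $a=\operatorname{diag}(a_xI,a_uI,a_pI)$ with $a_x,a_u,a_p>0$. Conditions (H1) and (H3) hold, and (H2) holds if $C$ is invertible. As in \cite[Sec.~4]{AG},
\begin{equation}\label{eq:J}
\begin{aligned}
\ell_D(U,t)&=-U\cdot JD-\tfrac12\gamma\cdot F(x,x)+p\cdot F(x,\lambda)-A\cdot\gamma,\\
JD&:=\big(\dot\gamma+M^T\gamma+B\lambda,\ \ N^T\gamma+C\mu,\ \ \dot\lambda-M\lambda-N\mu\big).
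\end{aligned}
\end{equation}
The admissible set used in \cite{AG} is
\[
\cA_Q:=\{D\in H^1\times H^1\times L^2:\ \lambda(0)=\lambda^0,\ \gamma(T)=G\lambda(T)\}.
\]
Weak coercivity on $\cA_Q$, and the norm $\|D\|$, refer to $H^1\times H^1\times L^2$. By \eqref{eq:inter}, it makes no difference on $\cA_Q$ whether the supremum defining $\tS_Q$ is taken over $U\in L^\infty$ or over $U\in L^2$.

\begin{proposition}\label{prop:QQR}
Suppose that $\tS_Q\not\equiv+\infty$ on $\cA_Q$, as is the case if $\lambda^0=0$.
\begin{itemize}
\item[(a)] Let $C$ be invertible. Suppose there are $x\in W^{1,1}$, $u\in L^\infty$ and a bounded measurable field $\Sigma$ of symmetric positive semi-definite matrices with
\begin{equation}\label{eq:Qsub}
\dot x=A+Mx+Nu+\tfrac12F:(x\otimes x+\Sigma)\quad\text{in }(0,T),\qquad x(0)=x^0.
\end{equation}
Then $\tS_Q$ is weakly coercive on $\cA_Q$ and has a minimizer there. If there is no such triple, then $\inf_{\cA_Q}\tS_Q=-\infty$ and $\tS_Q$ is not weakly coercive.
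\item[(b)] If $C$ is singular, then $\tS_Q$ is not weakly coercive on $\cA_Q$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) A subsolution satisfies \eqref{eq:Qsub} with $u=\sum_j\theta_jv_j$ and $\Sigma=\sum_j\theta_j(y_j-x)\otimes(y_j-x)$. Conversely, given \eqref{eq:Qsub}, the $2n$ pairs $(x\pm\sqrt n\,\Sigma^{1/2}e_j,\,u)$ with equal weights satisfy \eqref{eq:sub}, where $e_j$ are the coordinate vectors. So solvability of \eqref{eq:Qsub} is condition (i) of Proposition~\ref{prop:main}. It remains to compare the function spaces.

Let $D\in\cA$ have $\tS_Q[D]\le K$ with $K\ge0$. Then $\gamma(T)=G\lambda(T)$. With $R:=1+\|\gamma\|_\infty+\|\lambda\|_\infty$, \eqref{eq:J} gives
\[
\ell_D-Q\ge-U\cdot JD-cR|U|^2-R|A|-c|\bar U|^2.
\]
Maximizing in $U$, as in \cite[Prop.~5.1]{AG}, and integrating, we find $\|JD\|_{L^2}^2\le cR(K+R)$. Since $C$ is invertible, \eqref{eq:J} expresses $\mu,\dot\gamma,\dot\lambda$ linearly in terms of $JD,\gamma,\lambda$. Thus $D\in\cA_Q$ and
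\begin{equation}\label{eq:H1}
\|D\|^2\le cR(K+R).
\end{equation}
The sublevel sets in $\cA$ and in $\cA_Q$ therefore coincide, and they are bounded in one norm if and only if they are bounded in the other. The claim follows from Proposition~\ref{prop:main}.

(b) Take $D\in\cA_Q$ with $\tS_Q[D]<\infty$, and its cut-off $D^\tau\in\cA_Q$ from Step 3 with $\tau=T/2$. Let $0\ne v\in\ker C$. Choose $\phi_k\in C_c^\infty(\tau,T)$ with $\|\phi_k\|_\infty\to0$ and $\|\dot\phi_k\|_{L^2}\to\infty$, and put
\[
D_k:=D^\tau+(0,\phi_kNv,\dot\phi_kv).
\]
On $(0,\tau)$ we have $D_k=D^\tau$. On $(\tau,T)$ we have $JD_k=\phi_k\,(BNv,0,-MNv)$, so $\ell_{D_k}\le c|\phi_k|(1+|U|^2)$. Hence $\tL_{D_k}\le c(1+|\bar U|^2)$ there for large $k$. So $\tS_Q[D_k]$ stays bounded above while $\|D_k\|\to\infty$.
\end{proof}

In view of (b), the extension to $\ker C\subset\ker N$ in \cite[Rem.~5.2]{AG} has to be read modulo the $\ker C$ component of $\mu$, on which the functional then does not depend. The next remark illustrates (a).

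\begin{remark}\label{rem:ex}
Let $C$ be invertible and $\tS_Q$ proper.
\begin{enumerate}
\item If $F=0$, or if $|x^0|+\|A\|_{L^1}$ is small, the trajectory with $u=0$ exists on $[0,T]$. This recovers \cite[Prop.~5.2]{AG}, for every base state and without the hypothesis on the matrix exponential. See also Remark~\ref{rem:sign}.

\item If $x\cdot F(x,x)=0$ for all $x$, the trajectory with $u=0$ satisfies $\frac d{dt}|x|\le|A|+|M||x|$ and is global. So minimizers exist for all $x^0$, $A$ and $T$. This covers the Lorenz system and the Galerkin truncations of the incompressible Euler and Navier--Stokes equations.

\item The same conclusion holds if $F:\Sigma_0\in\im N$ for some positive definite $\Sigma_0$. Indeed, solve $\dot x=A+Mx$ with $x(0)=x^0$, take $\Sigma=s\Sigma_0-x\otimes x$ with $s$ large, and choose $u$ with $Nu=-\frac s2F:\Sigma_0$. The case $F:I=0$ is the analogue of the condition in \cite[Thm.~4.6]{V1}.

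\item Consider the example of \cite[Rem.~5.3(2)]{AG} without forcing: $n=m=2$, $A=0$, $M=0$, $N=\operatorname{diag}(1,0)$ and $F(x,x)=|x|^2(1,1)$. Then
\[
\tS_Q\text{ has a minimizer}\iff\inf\tS_Q>-\infty\iff x^0_2\,T<2.
\]
Indeed, \eqref{eq:Qsub} implies $\dot x_2\ge\frac12x_2^2$, which requires $x_2^0T<2$. Conversely, if $x^0_2T<2$, prescribe $x_1(t)=x_1^0\max\{1-t/\varepsilon,0\}$. For small $\varepsilon$, the equation $\dot x_2=\frac12(x_1^2+x_2^2)$ is solvable on $[0,T]$ by continuous dependence, and the first equation defines $u_1$.

\item A minimizer need not yield an extremal. Let $n=2$, let $A$, $M$, $N$ vanish, and take $\frac12F(x,x)=(x_1^2-x_2^2,\,2x_1x_2)$ and $x^0=(1,0)$. The only trajectory blows up at $t=1$. Nevertheless $F:I=0$, so a minimizer exists for every $T$. In particular, subsolutions cannot be replaced by trajectories in the criterion.
\end{enumerate}
\end{remark}

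\section{Recovering extremals from dual minimizers for the QQR}\label{sec:rec}

We say that $D$ \emph{generates} $U^*$ if, for a.e.\ $t$, the point $U^*(t)$ is the only maximizer of $(\ell_D-Q)(\cdot,t)$. In the terminology of \cite{AG}, the dual-to-primal mapping is then well defined at $D$ and returns $U^*$.

For an extremal $U^*$, put $J_*D:=-\partial_U\ell_D(U^*(t),t)$. By \eqref{eq:J},
\begin{equation}\label{eq:pert}
|J_*D-JD|\le c|U^*|\big(|\gamma|+|\lambda|\big).
\end{equation}
The problem
\[
J_*D=0,\qquad\lambda(0)=0,\qquad\gamma(T)=G\lambda(T)
\]
is the linearization of \eqref{eq:pmp} at $U^*$, written for $(\delta x,\delta u,\delta p)=(\lambda,\mu,-\gamma)$. We call $U^*$ \emph{nondegenerate} if its only solution is $D=0$. Expanding \eqref{eq:J} also gives the identity
\begin{equation}\label{eq:energy}
\int(\lambda,\mu,\gamma)\cdot JD\,dt=\gamma(T)\cdot\lambda(T)+\int(\lambda\cdot B\lambda+\mu\cdot C\mu)\,dt\qquad\text{if }\lambda(0)=0.
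\end{equation}

Part (a) below adapts the multiplier argument behind the local exactness of semidefinite relaxations in \cite{CAPT}. Related consistency results for PDE are in \cite{Brenier} and \cite[Thm.~2.4]{VA}.

\begin{proposition}\label{prop:rec}
Let $C$ be positive definite and $\lambda^0=0$.
\begin{itemize}
\item[(a)] For each nondegenerate extremal $U^*$ there is $\varepsilon>0$ with the following property. If $\|\bar U-U^*\|_{L^2}<\varepsilon$, then $\tS_Q$ has exactly one minimizer in $\cA_Q$, and this minimizer generates $U^*$.
\item[(b)] Given $A$, for almost every $x^0$ all extremals are nondegenerate.
\item[(c)] If $\bar U=0$ and $|x^0|+\|A\|_{L^1}$ is small enough, the QQR has a unique optimal control in $L^2$. Moreover, $\tS_Q$ has exactly one minimizer, and it generates the optimal extremal.
\end{itemize}
\end{proposition}

\begin{proof}
(a) After eliminating $\mu$, an equation $J_*D=h$ becomes a linear system of $2n$ first order equations with $2n$ boundary conditions. For such systems uniqueness implies solvability, so $J_*:\cA_Q\to L^2$ is an isomorphism. Put $D^*:=J_*^{-1}a(\bar U-U^*)$. Then $U^*(t)$ is a critical point of $\ell_{D^*}-Q$.

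The Hessian of this quadratic function differs from $-a$ by at most $c(|\gamma^*|+|\lambda^*|)\le c\|J_*^{-1}\|\varepsilon$. It is therefore negative definite for $\varepsilon=c'/\|J_*^{-1}\|$, with a small $c'$ depending only on $a$, $F$ and $T$. So $D^*$ generates $U^*$. On $\cA_Q$ the pre-dual functional does not depend on $\xi$, and \eqref{eq:weak} gives
\[
\tS_Q[D^*]=\hS_Q[U^*;D^*]=-\int Q(U^*,t)\,dt=\hS_Q[U^*;D]\le\tS_Q[D]\qquad\text{for all }D\in\cA_Q.
\]
If equality holds, then $U^*(t)$ maximizes $\ell_D-Q$ for a.e.\ $t$. This gives $J_*D=a(\bar U-U^*)$, that is, $D=D^*$.

(b) Insert $u=C^{-1}N^Tp$ into the equations for $x$ and $p$, solve backward from $(x,p)(T)=(\xi,-G\xi)$, and set $\Phi(\xi):=x(0)$. This defines a $C^1$ map on an open subset of $\R^n$. An extremal is nondegenerate exactly when $\nabla\Phi(x(T))$ is invertible. By Sard's theorem, almost every $x^0$ is a regular value of $\Phi$.

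(c) First, $J$ is injective on $\cA_Q$. If $JD=0$, then \eqref{eq:energy} gives $\mu=0$. Hence $\lambda=0$, so $\gamma(T)=0$ and $\gamma=0$. As in (a), $J$ is an isomorphism.

Put $d:=|x^0|+\|A\|_{L^1}$. If $d+\|u\|_{L^2}$ is small, Gronwall's inequality shows that the state exists on $[0,T]$ with $\|x\|_\infty\le c(d+\|u\|_{L^2})$. The control $u=0$ has cost at most $cd^2$. So every control that is at least as good satisfies $\|u\|_{L^2}+\|x\|_\infty\le cd$. Along a minimizing sequence we may thus assume that the controls converge weakly and the states uniformly, and an optimal control exists.

By the maximum principle, each optimal control belongs to an extremal $U^*$, and the co-state equation gives $\|U^*\|_\infty\le cd$. By \eqref{eq:pert}, for small $d$ the operator $J_*$ is invertible with $\|J_*^{-1}\|\le2\|J^{-1}\|$. Hence (a) applies with $\bar U=0$ once $d$ is small enough. Every optimal extremal is then generated by the same minimizer, so there is only one.
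\end{proof}

\begin{remark}\label{rem:sign}
In \cite[Sec.~5]{AG} the term $N\mu$ is printed with the sign opposite to that in \cite[Sec.~4]{AG}. We have followed the latter, which is the one dictated by \eqref{eq:pmp}. The other sign amounts to replacing $(C,\mu)$ by $(-C,-\mu)$, and it is covered by the following statement: \emph{if $B,C,G$ are symmetric of any sign, $C$ is invertible, and a nondegenerate extremal $U^*$ of any size exists, then $\tS_Q$ is weakly coercive on $\cA_Q$, for every $\lambda^0$.}

Indeed, \eqref{eq:H1} still holds. Rescaling an unbounded sequence in a sublevel set as in Step 1 gives $D\ne0$ with $\lambda(0)=0$, $\gamma(T)=G\lambda(T)$ and \eqref{eq:rec}. By \eqref{eq:weak}, $U^*$ maximizes $\Lambda[\,\cdot\,;D]$. Thus $J_*D=0$, a contradiction.

The invertibility hypothesis, in the form used in the proof in \cite{AG}, says that $U^*=0$ is nondegenerate for zero data. The implicit function theorem, applied to $\Phi$, then provides a nondegenerate extremal for small data. So the result of \cite{AG} is a special case under either sign.
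\end{remark}

\section{The forced Linear-Quadratic Regulator (LQR) with singular control cost}\label{sec:LQR}

Let $F=0$ and $\lambda^0=0$, and let $C$ be merely positive semi-definite. On $\cA_Q$,
\begin{equation}\label{eq:LQR}
\tS_Q[D]=\int\Big(\tfrac12JD\cdot a^{-1}JD-\bar U\cdot JD-A\cdot\gamma\Big)\,dt-\gamma(0)\cdot x^0.
\end{equation}
Acharya and Ginster ask whether an existence theorem holds here without invertibility of $C$. Coercivity fails by Proposition~\ref{prop:QQR}(b), but minimizers may still exist. Set
\[
Z:=\operatorname{span}\{M^kNv:\ k\ge0,\ v\in\ker C\}.
\]
By Kalman's controllability criterion, $Z$ is the set of endpoints $z(T)$ of solutions of
\begin{equation}\label{eq:free}
\dot z=Mz+N\nu,\qquad z(0)=0,\qquad\nu\in L^2(0,T;\ker C),
\end{equation}
and these solutions take their values in $Z$.

\begin{proposition}\label{prop:LQR}
For $F=0$ and $\lambda^0=0$, the following are equivalent:
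\begin{itemize}
\item[(i)] $\tS_Q$ has a minimizer in $\cA_Q$ for all $x^0\in\R^n$, $A\in L^1$ and $\bar U\in L^2$;
\item[(ii)] for $x^0=0$ and $\bar U=0$, $\tS_Q$ is bounded below on $\cA_Q$ for every $A\in L^1$;
\item[(iii)] $Z\subset\ker B$.
\end{itemize}
\end{proposition}

\begin{proof}
Clearly (i) implies (ii).

Assume (ii). For each $A\in L^1$, the numbers $\int A\cdot\gamma\,dt$ are bounded on the symmetric set $\{D\in\cA_Q:\|JD\|_{L^2}\le1\}$. The uniform boundedness principle gives
\begin{equation}\label{eq:ubp}
\|\gamma\|_\infty\le c\|JD\|_{L^2}\qquad\text{on }\cA_Q.
\end{equation}
Suppose (iii) fails. Then there is $v\in\ker C$ such that, with $b_j:=M^jNv$, we have $Bb_k\ne0$ for some smallest $k$. We use higher order variations of the kind familiar from singular control, cf.\ \cite{HS}. For $\psi\in C_c^\infty(0,T)$ put
\[
\gamma:=-\psi Bb_k,\qquad\lambda:=\sum_{j=0}^{k+1}\psi^{(k+1-j)}b_j,\qquad\mu:=\psi^{(k+2)}v.
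\]
Then $B\lambda=\dot\psi Bb_k+\psi Bb_{k+1}$, and the sum in $\dot\lambda-M\lambda-N\mu$ telescopes. We obtain
\[
JD=\psi\,\big(Bb_{k+1}-M^TBb_k,\ -N^TBb_k,\ -b_{k+2}\big).
\]
So \eqref{eq:ubp} would give $\|\psi\|_\infty\le c\|\psi\|_{L^2}$ for all such $\psi$, which is false. This proves (iii).

Assume (iii). If $(z,\nu)$ solves \eqref{eq:free}, then adding $(0,z,\nu)$ to $D$ changes neither $\gamma$ nor $JD$. Consider the Hilbert space
\[
\cA':=\{D\in H^1\times H^1\times L^2:\ \lambda(0)=0,\ \mu\in\im C\text{ a.e.},\ \gamma(T)-G\lambda(T)\in GZ\}.
\]
Such an addition takes any element of $\cA_Q$ into $\cA'$, if $\nu$ is chosen to cancel the $\ker C$ component of $\mu$. It takes any element of $\cA'$ into $\cA_Q$, if $z(T)$ is chosen to restore the terminal condition. It thus suffices to minimize the right-hand side of \eqref{eq:LQR} on $\cA'$.

We claim that $J$ is injective on $\cA'$. Let $JD=0$. The second component gives $\gamma\cdot Nv\equiv0$ for $v\in\ker C$. If $b\in Z$ and $\gamma\cdot b\equiv0$, then the first component and $Bb=0$ give $\gamma\cdot Mb\equiv0$. By induction, $\gamma(t)\perp Z$ for all $t$. Write $\gamma(T)=Gw$ with $w-\lambda(T)\in Z$. Then $\gamma(T)\cdot\lambda(T)=w\cdot Gw$, and \eqref{eq:energy} yields $Gw=0$ and $C\mu=0$. Hence $\mu=0$, then $\lambda=0$, and finally $\gamma=0$.

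Since $C$ is invertible on $\im C$, we have $\|D\|\le c(\|JD\|_{L^2}+\|\gamma\|_\infty+\|\lambda\|_\infty)$ on $\cA'$. If $\|D_k\|=1$ and $JD_k\to0$, injectivity forces $D_k\rightharpoonup0$. Then $\gamma_k,\lambda_k\to0$ uniformly, which contradicts this estimate. Therefore $\|D\|\le c\|JD\|_{L^2}$ on $\cA'$, and the Lax--Milgram theorem provides a minimizer.
\end{proof}

\subsection{An example}

Take the forced double integrator $\dot x_1=x_2+A_1$, $\dot x_2=u+A_2$ with $C=0$. Here $Z=\R^2$. If the cost is purely terminal, so that $B=0$, the dual functional has a minimizer for all data and every positive semi-definite $G$, although it is not coercive. If $B\ne0$, there is an integrable forcing for which it is unbounded below.

\end{document}
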